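# Phylogenetic Inference Beyond Substitution Saturation via the Poisson Indel Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long unaligned molecular sequences must be to determine the phylogeny of $n$ taxa. Under substitution-only models, the required length jumps from logarithmic to polynomial in $n$ once substitutions saturate. Existing guarantees for unaligned sequences stop short of this barrier, because they treat insertions and deletions as additional noise. We show that the barrier disappears under the Poisson Indel Process (PIP) of Bouchard-Côté and Jordan. Consider clock-like trees whose branch lengths lie between a positive constant and $g$, and let $\mu$ be the deletion rate. If $\mu g<\frac12\log2$, a polynomial-time algorithm recovers the tree from unaligned sequences of polylogarithmic length, *however large the substitution rate*. The constant is sharp: above it, fast substitution forces polynomial length. With the true alignment given, the critical value is exactly twice as large. As a consequence, joint Bayesian inference of trees and alignments succeeds at polylogarithmic length on problems where the likelihood that treats gaps as missing data is uninformative at every length $o(n)$, even on the true alignment.

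## 1 Introduction

The oldest branchings of a large phylogeny are the hardest to resolve, since repeated substitutions erase the ancestral letters. For substitution-only models this effect is well understood. Consider a binary tree with $n$ leaves and branch lengths at most $g$, and a symmetric two-state substitution process whose correlations decay at rate $\gamma$. The critical quantity is the Kesten–Stigum value [5],
$$g_*=\tfrac12\log 2 .$$
If $\gamma g<g_*$, then under mild conditions on the branch lengths, $O(\log n)$ aligned sites determine the tree. If $\gamma g>g_*$, even balanced trees require $n^{\Omega(1)}$ sites [3, 4].

Insertions and deletions (indels) are much rarer than substitutions, so they are expected to remain informative at depths where the letters do not [6]. This expectation faces a circularity. An indel is seen only through an alignment, and an alignment is found by comparing letters. At the depths where indels are most needed, the letters no longer support an alignment.

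One response is to infer the tree and the alignment jointly under a string-valued process such as TKF91 [2, 19]. Bouchard-Côté and Jordan [1] introduced the PIP for this purpose. They showed that it gives the probability of an alignment in linear time, and they reported gains over separate inference in simulations with seven taxa. How large such gains can be has remained unclear, and a recent survey lists the statistical properties of joint methods as a topic for future research [6].

A second line of work assumes that the true alignment is available. Gap patterns then identify the tree [7, 8], and characters that arise only once have a percolation threshold in place of the Kesten–Stigum threshold [9]. Without an alignment, the obvious indel statistic is the total sequence length. It is a single number per taxon, and under TKF91 it does not permit consistent estimation of distances [10].

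A third line of work treats unaligned sequences directly. Daskalakis and Roch [11] showed that polynomial length suffices. Ganesh and Zhang [12] reduced this to polylogarithmic length, in a model with local insertions, when the *combined* rate of substitution and deletion is below the Kesten–Stigum value. In both papers the letters carry the signal and the indels degrade it.

Here we prove that under the PIP, indels carry the deep signal themselves, and that this signal can be read without aligning distant sequences. The following table places the results in context.

| Data | Polylogarithmic length suffices | Polynomial length is necessary |
|---|---|---|
| Two states, no indels [3, 4] | $\gamma g<g_*$ | $\gamma g>g_*$ |
| Unaligned, local indels [12] | $(\gamma+\mu)g<g_*$ | |
| **Unaligned PIP, clock** (Theorems 1, 2) | $\mu g<g_*$, **any** $\gamma$ | $\mu g>g_*$, fast substitution |
| Aligned PIP, clock (Proposition 3) | $\mu g<2g_*$ | $\mu g>2g_*$ |

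Thus, starting from a saturated substitution model, adding slow indels and withholding the alignment lowers the required length from polynomial to polylogarithmic. We know of no earlier result in which unaligned sequences pass the barrier for aligned, substitution-only data.

The mechanism is the feature that distinguishes the PIP from TKF91: insertions arrive at a rate that does not depend on the sequence. Where an ancestor happens to be dense in residues, newly inserted residues form a smaller fraction of its descendants. Two close relatives therefore have slightly fewer gaps there. This local density is inherited along the tree and decays at the deletion rate alone. Letters are needed only to compare nearby taxa.

Section 2 recalls the model, and Section 3 states the thresholds. Section 4 describes the algorithm, Section 5 compares joint and separate inference, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

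## 2 Background

Let $\Sigma$ be a finite alphabet with at least two letters. Let $\theta$ be an irreducible, reversible rate matrix on $\Sigma$, with stationary distribution $\pi$ and spectral gap $\gamma$. Fix $\chi:\Sigma\to\mathbb R$ with
$$\theta\chi=-\gamma\chi,\qquad \sum_\sigma\pi_\sigma\chi(\sigma)=0,\qquad \sum_\sigma\pi_\sigma\chi(\sigma)^2=1 .$$
From now on we choose the unit of time so that $\mu=1$. The insertion rate then equals the expected sequence length, denoted by $\eta$.

We use the Poisson description of the PIP [1]. On a rooted phylogeny $\tau$, a *homology path* $H$ records the history of one residue. Its insertion point is distributed according to length measure on $\tau$ plus a unit atom at the root. It starts with a letter drawn from $\pi$ and is copied at each branching. Along every lineage it mutates according to $\theta$ and is deleted at rate one. Let $\Lambda$ be the resulting finite measure on homology paths.

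The PIP is a Poisson process $\Pi$ of pairs $(r,H)$, with *position* $r\in[0,\eta]$ and intensity $dr\,\Lambda(dH)$. Write $\xi_v$ for the positions and letters of the residues present at a vertex $v$. The string at $v$ lists these letters in order of position. Only the leaf strings are observed. The *true alignment* has one column for each point of $\Pi$ that reaches a leaf.

The positions are part of the model. They appear in the local description in [1], and they produce the random ordering in its global description. A chain that chose each insertion slot uniformly, with no memory of positions, would be a different process.

Each $\xi_v$ is a Poisson process with intensity $dr\otimes\pi$. For two vertices at distance $d$, the residues present at both form a Poisson process of density $e^{-d}$. Those present at just one form two further independent Poisson processes, each of density $1-e^{-d}$.

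We call $\Pi$ with its letters erased the *geometry*. Given the geometry, different residues have independent letters, and the letters of one residue follow the stationary $\theta$-chain. In particular, the $\chi$-values of one residue at two vertices at distance $d$ have covariance $e^{-\gamma d}$.

Let $\mathcal T_n(f,g)$ be the set of rooted binary trees with $n$ labelled leaves, all branch lengths in $[f,g]$, and all leaves equidistant from the root. We write $h(v)$ for the height of $v$ above the leaves, $d(v,v')$ for distance, and $v\wedge v'$ for the most recent common ancestor. We identify a clade with its root. Some leaf is within $\log_2n$ branches of the root, so
$$h(v)\le g\log_2n \quad\text{for all } v. \tag{1}$$
The parameters $\theta$, $f$ and $g$ are fixed and known.

## 3 The Deletion Threshold

### 3.1 Unaligned sequences

Our main result places no upper bound on the substitution rate.

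**Theorem 1.** *Let $0<f\le g<g_*$, let $\theta$ be arbitrary, and put $\kappa=200(1+1/\gamma)$. There is an algorithm, running in time polynomial in $n$, with the following property. For all $n\ge n_0(f,g,\theta)$, all $\tau\in\mathcal T_n(f,g)$ and all $\eta\ge(\log n)^\kappa$, it recovers the rooted topology of $\tau$ from the unaligned leaf strings with probability at least $1-1/n$.*

Appendix A contains the proof. We have not optimized $\kappa$. It stays bounded as the substitution rate grows, although $n_0$ does not.

For the lower bounds, let $n=2^{D+2}$. Take four complete binary trees with $D$ levels and roots $v_1,\dots,v_4$. Let $\tau_n$ join them as $((v_1,v_2),(v_3,v_4))$, and let $\tau_n'$ join them as $((v_1,v_3),(v_2,v_4))$. Every branch has length $g$. We measure the memory of a letter across one branch by
$$\rho(\theta,g)=\max_{\sigma,\sigma'}\left|\frac{(e^{g\theta})_{\sigma\sigma'}}{\pi_{\sigma'}}-1\right| .$$
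This tends to zero when $\theta$ is multiplied by a large constant.

**Theorem 2.** *For every $g>g_*$ there are $\rho_0,c>0$ with the following property. If $\rho(\theta,g)\le\rho_0$, $n$ is large and $\eta\ge(\log n)^2$, then the laws of the leaf strings under $\tau_n$ and $\tau_n'$ are within $\eta n^{-c}$ in total variation.*

Hence, for $(\log n)^2\le\eta\le n^{c/2}$, every method errs on one of the two trees with probability at least $\frac12-o(1)$. The constant $g_*$ in Theorem 1 therefore cannot be increased. The proof is in Appendix B.

### 3.2 Aligned sequences

When the alignment is revealed, the threshold is that of percolation, as in the random cluster model of Mossel and Steel [9].

**Proposition 3.** *Suppose that the true alignment is observed, and let $\theta$ be arbitrary.*

*(a) If $0<f\le g<2g_*$, $n$ is large and $\eta\ge(\log n)^4$, then the topology of any $\tau\in\mathcal T_n(f,g)$ can be recovered in polynomial time with probability at least $1-1/n$.*

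*(b) If $g>2g_*$, the laws of the alignment under $\tau_n$ and $\tau_n'$ are within $8\eta(2e^{-g})^D$ in total variation.*

The proof is in Appendix C. In the limit of fast substitution, not knowing the alignment thus costs exactly a factor of two in the critical branch length.

### 3.3 The role of the clock

Under a clock, every leaf has another leaf within distance $2g$. Without a clock, a leaf can be far from all the others, and Theorem 1 then fails.

**Proposition 4.** *Let $g>0$ and $\rho(\theta,g)\le1/24$. Attach a new leaf to $\tau_n$ by a branch of length $g$, at the midpoint of either the branch above $v_1$ or the branch above $v_3$. If $\eta\to\infty$ and $\eta=o(n)$, the total variation distance between the two laws of the leaf strings stays bounded away from one.*

The proof is in Appendix B.

## 4 Computational Aspects

The algorithm of Theorem 1 uses the parameters
$$\ell=\lceil\log n\rceil,\qquad k_0=\ell^2,\qquad w=k_0^3,\qquad K=\ell^{54},\qquad L=\ell^{56},\qquad N=4KL,$$
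$$k_1=\lceil\ell^{54+52/\gamma}\rceil,\qquad h_0=(13/\gamma)\log\ell .$$
For a leaf $a$, we write $a_i$ both for its $i$th residue and for the letter of that residue.

**Comparing windows.** For leaves $a$ and $b$, define
$$\Gamma_k^{ab}(i,m)=\frac1{k^3}\sum_{q=0}^{k-1}\Big(\sum_{s=1}^{k^2}\chi(a_{i+qk^2+s})\Big)\Big(\sum_{s=1}^{k^2}\chi(b_{m+qk^2+s})\Big).$$
This score compares the $k^3$ letters after index $i$ in $a$ with the $k^3$ letters after index $m$ in $b$. Correlations of block sums were used to estimate distances in [11, 12], and a similar test locates windows in trace reconstruction [13]. We use the score for both purposes.

**Counting gaps.** Call a vertex $u$ a *base vertex* if it has a leaf child. Then $h(u)\in[f,g]$. Let $a=a(u)$ be its least-labelled leaf child, and let $b=b(u)$ be the least-labelled leaf in the clade of its other child.

For $L<i\le N$, let $\hat m$ be the least $m\in\{0,\dots,2N\}$ such that
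$$\Gamma_{k_0}^{ab}(i-10w,m)\ge s_0:=\tfrac12e^{-2(1+\gamma)g},$$
and put
$$\psi_i=\chi(a_i)\sum_{m=\hat m+6w+1}^{\hat m+14w}\chi(b_m). \tag{2}$$
If no such $m$ exists, put $\psi_i=0$.

The letters to the left of $a_i$ locate a stretch of $b$ that contains the homologue of $a_i$, if there is one. That homologue is the only letter in the stretch correlated with $a_i$. So $\psi_i$ is, up to scale, a noisy but nearly unbiased indicator that $a_i$ is not aligned to a gap.

For $j=1,\dots,K$, let $x_j=4L(j-1)$. Let $\varphi_j$ equal $+1$ on $(x_j+L,x_j+2L]$, equal $-1$ on $(x_j+2L,x_j+3L]$, and vanish elsewhere. Define
$$Z_{u,j}=\sum_i\varphi_j(i)\psi_i .$$

The following calculation motivates this statistic. Put $p=e^{-h(u)}$, and suppose that $u$ has density $1+\delta$ in some region. There, $a$ has density $1+p\delta$, and the residues shared with $b$ have density $p^2(1+\delta)$. The shared fraction is about $p^2+p^2(1-p)\delta$. Accordingly, set
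$$\beta(t)=e^{-2(1+\gamma)t}(1-e^{-t}).$$

**Averaging over clades.** For a base vertex $v$, put
$$F_{v,j}=Z_{v,j},\qquad B_v=e^{h(v)}\beta(h(v)).$$
For any other internal vertex, let $F_{v,j}$ and $B_v$ be the averages of their values at the two children. Then $F_{v,j}$ depends only on the strings and the topology of the clade. This is a Kesten–Stigum linear estimator, and its use in agglomeration follows Roch [14].

Define $\hat B_v$ in the same way as $B_v$, replacing the height of each base vertex $u$ by
$$\hat h(u)=-\frac{\log\Gamma_{k_1}^{a(u)b(u)}(0,0)}{2(1+\gamma)} .$$

**Building the tree.** Start with each leaf as its own clade.

1. Score a pair of clades by $\Gamma_{k_1}^{ab}(0,0)$, where $a$ and $b$ are their least-labelled leaves. While the best score is at least $e^{-2(1+\gamma)h_0}$, merge a best pair.
2. From then on, score a pair $v,v'$ by
$$\frac1{2KL\,\hat B_v\hat B_{v'}}\sum_{j=1}^KF_{v,j}F_{v',j},$$
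and merge a best pair until one clade remains.

If any step is undefined, return an arbitrary tree. The algorithm reads a polylogarithmic prefix of each string, so its running time is polynomial in $n$.

## 5 Joint and Separate Inference

Joint Bayesian inference under the PIP gives a posterior on trees and alignments. Summing over alignments gives the posterior on trees given the unaligned strings. The usual separate procedure fixes an alignment and evaluates the substitution likelihood, with gaps treated as missing data.

**Theorem 5.** *(a) Under the hypotheses of Theorem 1, draw the tree from any prior on $\mathcal T_n(f,g)$. The joint posterior probability of the true topology has expectation at least $1-2/n$.*

*(b) Suppose that $\rho(\theta,g)\le1/24$. Let $\mathcal L$ and $\mathcal L'$ be the substitution likelihoods of $\tau_n$ and $\tau_n'$ on the true alignment, with gaps treated as missing. Under either tree,*
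$$\mathbb E\,|\log(\mathcal L/\mathcal L')|\le64\eta/n .$$

*Proof of (a).* Let $T$ be the true topology, $Y$ the strings, and $\hat T$ the output of the algorithm. The expected posterior probability of $T$ equals $\mathbb E\sum_t\mathbb P(T=t\mid Y)^2$. Keeping only the term $t=\hat T$ and applying Jensen's inequality bounds this below by $\mathbb P(T=\hat T)^2\ge(1-1/n)^2$. ∎

Part (b) is proved in Appendix B.

To compare the two procedures, take $g<g_*$, a fast substitution process, and the uniform prior on $\{\tau_n,\tau_n'\}$. For $(\log n)^\kappa\le\eta=o(n)$, the joint posterior probability of the true tree tends to one. The posterior based on the substitution likelihood tends to one half, although it uses a perfect alignment.

## 6 Discussion

The constant insertion rate of the PIP was introduced to make likelihoods tractable. Our results show that it also has a statistical consequence. Gap densities between close relatives record ancestral sequence densities, and this record survives the saturation of substitutions.

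Our argument depends on that feature of the model. Under TKF91 the insertion rate is proportional to the local number of residues, and the calculation in Section 4 gives no signal. We make no claim for that model.

The results are asymptotic, and the algorithm is not intended for practical sequence lengths. Theorem 5(a) concerns the exact posterior and says nothing about the mixing of samplers for it.

Three questions remain. The first is whether the length in Theorem 1 can be reduced to $O(\log n)$. The second is the critical branch length for a fixed $\theta$, which our results place in $[g_*,2g_*]$. The third is whether the clock can be replaced by the assumption that every taxon has a close relative.

## Appendix A. Proofs for the Reconstruction Algorithm

Constants $C$ may depend on $f$, $g$ and $\theta$, and all error terms are uniform in the tree. An event holds *with overwhelming probability* (w.o.p.) if, for any prescribed $A$, its constants can be chosen so that it fails with probability at most $n^{-A}$ for large $n$. We freely intersect polynomially many such events. The symbol $\|\cdot\|$ denotes the $L^2$ norm.

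For large $n$ the algorithm reads fewer than $\eta/2$ letters of each string, and w.o.p. every string is that long. We may therefore let positions range over $[0,\infty)$.

Let $\mathcal R$ be the following event. For all leaves $a,b$, possibly equal, and all intervals $I\subset[0,n]$, the number of residues in $I$ present at both $a$ and $b$ is
$$e^{-d(a,b)}|I|\pm C_0\big(\sqrt{|I|\ell}+\ell\big).$$
Poisson tail bounds for intervals with integer endpoints, followed by monotonicity, show that $\mathcal R$ holds w.o.p. We take $C_0$ large enough that $\mathbb P(\mathcal R^c)\le n^{-6}$.

### A.1 Two Poisson inequalities

**Lemma 6.** *(a) Let $F$ be a function of a Poisson process with finite intensity $\nu$. Suppose that adding a point $x$ always changes $F$ by at most $c(x)$, where $c$ is bounded. Then for $s\ge0$,*
$$\log\mathbb Ee^{\pm s(F-\mathbb EF)}\le\int(e^{sc}-1-sc)\,d\nu,\qquad \operatorname{Var}F\le\int c^2\,d\nu .$$

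*(b) Let $d=d(v,v')$. Let $G$ and $G'$ be centered square-integrable functions of $\xi_v$ and $\xi_{v'}$ on a bounded interval. Then*
$$|\mathbb EGG'|\le e^{-d}\|G\|\|G'\| .$$
*If $G$ has conditional mean zero given the positions in $\xi_v$, then $e^{-d}$ can be replaced by $e^{-(1+\gamma)d}$.*

*Proof.* (a) Put $\Psi(z)=ze^z-e^z+1$, and let $\nabla_xF$ be the change in $F$ on adding $x$. Wu's inequality [18] states that
$$\mathbb E[Fe^F]-\mathbb Ee^F\log\mathbb Ee^F\le\mathbb E\Big[e^F\int\Psi(\nabla_xF)\,\nu(dx)\Big].$$
We have $\Psi(z)\le\Psi(|z|)$, and $\Psi$ increases on $[0,\infty)$. Applying the inequality to $sF$ therefore gives
$$\frac d{ds}\Big(\frac1s\log\mathbb Ee^{sF}\Big)\le\frac1{s^2}\int\Psi(sc)\,d\nu .$$
Integrate from zero, and do the same for $-F$. The variance bound follows by letting $s\to0$.

(b) Write the Wiener–Itô expansions $G=\sum_{k\ge1}I_k(\phi_k)$ and $G'=\sum_{k\ge1}I_k(\phi_k')$, so that $\|G\|^2=\sum_kk!\|\phi_k\|^2$ [17, Chapters 12 and 18]. Each term is also a multiple integral with respect to $\Pi$, whose kernel vanishes unless all $k$ paths are present at the relevant vertex. The isometry for multiple integrals gives
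$$\mathbb EGG'=\sum_{k\ge1}k!\,e^{-kd}\big\langle\phi_k,(e^{d\theta})^{\otimes k}\phi_k'\big\rangle,$$
where the operator acts on the letters. It is a self-adjoint contraction, so Cauchy–Schwarz gives the first bound.

Under the additional hypothesis, each $\phi_k$ is orthogonal to all kernels that do not depend on letters. On that orthogonal complement the operator has norm at most $e^{-\gamma d}$. ∎

### A.2 Local comparison of two strings

For a pair of leaves $a,b$, let $r_i$ be the position of $a_i$, with $r_0=0$. Let $J(i)$ be the number of residues of $b$ in $[0,r_i]$. Let $S_i$ indicate that $a_i$ is also present at $b$, in which case its homologue is $b_{J(i)}$.

**Lemma 7.** *Let $k\ge\ell^2$ and $i,m,k^3\le\sqrt n$. The following hold w.o.p.*

*(a) $\big|\Gamma_k^{ab}(i,J(i))-e^{-(1+\gamma)d(a,b)}\big|\le C\sqrt{\ell/k}$.*

*(b) Either the two windows in $\Gamma_k^{ab}(i,m)$ share a residue, or $|\Gamma_k^{ab}(i,m)|\le C\sqrt{\ell/k}$.*

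*Proof.* Condition on a geometry in $\mathcal R$, and put $d=d(a,b)$.

In (a), the window of $a$ contains $e^{-d}k^3\pm C\sqrt{k^3\ell}$ shared residues. Also,
$$|J(i+s)-J(i)-s|\le C\sqrt{k^3\ell}=o(k^2)\qquad(0\le s\le k^3).$$
Hence all but $Ck\sqrt{k^3\ell}$ of the shared residues lie in sub-blocks with the same index $q$ in both strings. Each residue that does so contributes $e^{-\gamma d}/k^3$ to the conditional mean of the score, and all other products of letters contribute zero. The conditional mean is therefore $e^{-(1+\gamma)d}\pm C\sqrt{\ell/k}$.

Summands whose indices $q$ differ by at least two involve disjoint sets of residues. So the even summands are independent, and so are the odd ones. Each sub-block sum consists of $k^2$ independent, centered, bounded variables. A product of two such sums, divided by $k^2$, thus has bounded sub-exponential norm. Bernstein's inequality, applied to the even and odd summands separately, proves (a).

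In (b), if the windows share no residue, all summands are independent and centered. The same inequality applies. ∎

Fix a base vertex $u$, with leaves $a,b$ and height $t$. We replace $\psi_i$ by a local surrogate, which is used only in the analysis.

Call $a_i$ *regular* if every subinterval $I$ of $[r_i-20w,r_i+20w]$ contains $|I|\pm w/10$ residues of $a$, and likewise of $b$. For regular $a_i$, put $m_0=J(i-10w)$. Let $m^*$ be the least $m$ satisfying
$$|m-m_0|\le2w,\qquad \Gamma_{k_0}^{ab}(i-10w,m)\ge s_0,$$
or let $m^*=m_0$ if there is none. Define $\psi_i^*$ by (2), with $m^*$ in place of $\hat m$. If $a_i$ is not regular, put $\psi_i^*=0$.

**Lemma 8.** *The value $\psi_i^*$ is determined by the residues of $a$ and $b$ within distance $20w$ of $r_i$, and $|\psi_i^*|\le Cw$. Moreover,*
$$\mathbb E[\psi_i^*\mid\text{geometry}]=e^{-2\gamma t}S_i\,\mathbf 1[a_i\text{ regular}]. \tag{3}$$
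*W.o.p., $\psi_i=\psi_i^*$ for all $L<i\le N$.*

*Proof.* Suppose that $a_i$ is regular. The definition uses indices from $i-10w$ to $i$ in $a$, and from $m_0-2w+1$ to $m_0+16w$ in $b$. By regularity, these residues lie within $20w$ of $r_i$, and only their relative indices matter. The bound on $|\psi_i^*|$ is immediate.

Regularity also gives $J(i)=m_0+10w\pm w/5$. The choice of $m^*$ reads letters of $a$ up to index $i-9w$ and letters of $b$ up to index $m_0+3w$. It therefore uses neither $a_i$ nor its homologue. The summation range in (2) contains $(m_0+8w,m_0+12w]$, and hence contains $J(i)$.

Condition on the geometry and on the letters of all residues other than $a_i$ and its homologue. Then $m^*$ is fixed. Every term of (2) has mean zero, except the term of the homologue, if present, which has mean $e^{-2\gamma t}$. This proves (3).

On $\mathcal R$, all $a_i$ with $L<i\le N$ are regular, and $2w\le m_0\le2N-2w$. By Lemma 7(a), the score at $m_0$ is at least $2s_0-o(1)$. If $|m-m_0|>2w$, the two windows share no residue, so the score at $m$ is $o(1)$ by Lemma 7(b). Thus $\hat m=m^*$ w.o.p. ∎

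### A.3 One block

Let $I_j=(x_j,x_j+4L]$. Define
$$Z_{u,j}^*=\sum\varphi_j(i)\psi_i^*,$$
where the sum is over residues of $a(u)$ whose positions lie in $I_j$, more than $20w$ from its ends.

Let $\mathcal F_j$ be generated by the points of $\Pi$ with position at most $x_j$, and write $\mathbb E_j$ for conditional expectation given $\mathcal F_j$. Given $\mathcal F_j$, each $Z_{u,j}^*$ is a function of the independent Poisson process on $I_j$. The past enters only through the index of the first residue in $I_j$.

Put
$$\Delta=C_0(\sqrt{N\ell}+\ell)=O(L\ell^{-1/2}).$$
Let $\mathcal G_j\in\mathcal F_j$ be the event that every leaf has $x_j\pm\Delta$ residues in $[0,x_j]$. Let $\mathcal R_j$ be the part of $\mathcal R$ that concerns subintervals of $I_j$. It is independent of $\mathcal F_j$.

On $\mathcal G_j\cap\mathcal R_j$ we have $|i-r_i|\le2\Delta$ throughout $I_j$. Every index in the support of $\varphi_j$ then belongs to a regular residue that is counted in $Z_{u,j}^*$. By Lemma 8, w.o.p. all the events $\mathcal G_j$ hold and $Z_{u,j}=Z_{u,j}^*$ for all $u$ and $j$.

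We also have a deterministic bound:
$$\text{adding one point in }I_j\text{ changes }Z_{u,j}^*\text{ by at most }Cw^2. \tag{4}$$
To see this, note that a point at position $r$ affects $\psi^*$ only for residues within $20w$ of $r$. If one of these is regular, the interval of length $20w$ on its side of $r$ contains $O(w)$ residues. So only $O(w)$ of the affected terms are nonzero, before or after the addition. The new point may also shift later indices by one, which changes $\varphi_j(i)$ for at most three residues. Each term is $O(w)$, which proves (4).

There is no change unless the new point reaches $a(u)$ or $b(u)$. By Lemma 6(a),
$$\operatorname{Var}_jZ_{u,j}^*\le Cw^4L. \tag{5}$$

The next lemma identifies the signal. Its error terms decay with distance at least as fast as the signal does, so it can be used at any depth.

**Lemma 9.** *On $\mathcal G_j$ we have $|\mathbb E_jZ_{u,j}^*|\le n^{-2}$. If $u$ and $u'$ are base vertices with disjoint clades and $d=d(u,u')$, then on $\mathcal G_j$,*
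$$\operatorname{Cov}_j(Z_{u,j}^*,Z_{u',j}^*)=2Le^{-d}\Big(\beta(h(u))\beta(h(u'))+O\big(\sqrt{\Delta/L}\big)+O\big(w^4e^{-\gamma d}\big)\Big).$$

*Proof.* Work conditionally on $\mathcal F_j$ and drop the subscript $j$ from $Z^*$ and $\varphi$. Put $t=h(u)$ and $p=e^{-t}$, and define
$$M=e^{-2\gamma t}\sum_{r_i\in I_j}\varphi(i)(S_i-p^2),\qquad M'=e^{-2\gamma t}\sum_{r_i\in I_j}\varphi(r_i)(S_i-p^2).$$
By (3) and the identity $\sum_i\varphi(i)=0$, we have $\mathbb E[Z_u^*\mid\text{geometry}]=M$ on $\mathcal R_j$. Both sides are bounded by $2L$, so their difference has norm at most $4Ln^{-3}\le n^{-2}$.

Given the positions in $a$, the $S_i$ are independent Bernoulli variables with mean $p^2$. Hence $\mathbb EM=0$, which proves the first claim. It also follows that
$$\|M-M'\|^2\le\mathbb E\sum_{r_i\in I_j}\big(\varphi(i)-\varphi(r_i)\big)^2\le C\Delta .$$
Indeed, on $\mathcal R_j$ only indices within $2\Delta$ of a jump of $\varphi$ contribute. The complement of $\mathcal R_j$ contributes $O(Ln^{-3})$, by Cauchy–Schwarz.

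Let $X_u=\sum\varphi(r)$, summed over the positions in $\xi_u$. A residue at $u$ reaches $a$ with probability $p$, and reaches both $a$ and $b$ with probability $p^2$. Its expected contribution to $M'$ is
$$e^{-2\gamma t}(p^2-p^3)\varphi(r)=\beta(t)\varphi(r).$$
Residues inserted below $u$ contribute, in expectation, a multiple of $\int\varphi=0$. Thus
$$\mathbb E[M'\mid\text{positions in }\xi_u]=\beta(t)X_u .$$

We can therefore write
$$\mathbb E[Z_u^*\mid\xi_u]-\mathbb EZ_u^*=\beta(t)X_u+E_u+G_u, \tag{6}$$
where $E_u$ is a centered function of the positions in $\xi_u$ with $\|E_u\|\le C\sqrt\Delta$, and $G_u$ has conditional mean zero given these positions. By (5), $\|G_u\|\le Cw^2\sqrt L$.

Given $\xi_u$ and $\xi_{u'}$, the two clades evolve independently. The covariance is thus the expected product of the two expressions (6). Now $\|X_u\|^2=2L$ and $\mathbb EX_uX_{u'}=2Le^{-d}$, which gives the main term. By Lemma 6(b), the terms containing $G_u$ or $G_{u'}$ are $O(w^4Le^{-(1+\gamma)d})$, and the other error terms are $O(e^{-d}\sqrt{L\Delta})$. ∎

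Define $F_{v,j}^*$ from the $Z_{u,j}^*$ by the averaging rule of Section 4, and put
$$\tilde F_{v,j}=e^{h(v)}F_{v,j}^*/\sqrt{2L}.$$
The next lemma is where the condition $g<g_*$ is essential. For bounds of this kind in substitution models, see [15].

**Lemma 10.** *On $\mathcal G_j$, for every internal vertex $v$,*
$$\mathbb E_j\exp\big(|\tilde F_{v,j}|/(Cw^2)\big)\le C .$$

*Proof.* Let $T_v$ consist of $v$ and its descendants, stopping at the first base vertex on each lineage. For a vertex $y\in T_v$ lying $s$ branches below $v$, put
$$\omega_{vy}=2^{-s},\qquad \alpha_{vy}=\omega_{vy}e^{h(v)-h(y)}\le(e^g/2)^s\le1 .$$
Then $F_{v,j}^*=\sum_u\omega_{vu}Z_{u,j}^*$, where $u$ ranges over the terminal vertices of $T_v$. Since $e^{2g}<2$,
$$\sum_{y\in T_v}\alpha_{vy}^2\le\sum_{s\ge0}(e^{2g}/2)^s\le C. \tag{7}$$

For a residue present at $y\in T_v$, define
$$V_y=e^{h(y)}\sum_u\omega_{yu}\mathbf 1[\text{the residue survives to }u].$$
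Its mean is $\sum_u\omega_{yu}e^{h(u)}\le e^g$. Reveal the independent survival indicators of the branches of $T_y$ from the top down. The branch above $y'$ changes the conditional mean of $V_y$ by at most $\alpha_{yy'}\mathbb EV_{y'}\le e^g\alpha_{yy'}$. By (7) and the Azuma–Hoeffding bound, $\mathbb Ee^{2V_y}\le C$.

By (4), adding a point $(r,H)$ changes $e^{h(v)}F_{v,j}^*$ by at most $C_1w^2V(H)$, where
$$V(H)=e^{h(v)}\sum_u\omega_{vu}\mathbf 1[H\text{ reaches }a(u)\text{ or }b(u)].$$
The paths with $V(H)>0$ are of two kinds.

- The path is present at a vertex of $T_v$. For each $y$, the paths whose highest such vertex is $y$ have $\Lambda$-measure at most one. They satisfy $V(H)\le\alpha_{vy}V_y$.
- The path is inserted below a terminal vertex $u$, between $a(u)$ and $b(u)$. For each $u$, these paths have measure at most $2g$. They satisfy $V(H)\le e^g\alpha_{vu}$.

Using (7), we obtain for $0\le s\le1$ that
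$$\int(e^{sV}-1-sV)\,d\Lambda\le s^2\int V^2e^V\,d\Lambda\le Cs^2 .$$
Apply Lemma 6(a) to $e^{h(v)}F_{v,j}^*/(C_1w^2)$, on an interval of length $4L$, with $s=L^{-1/2}$. This proves the claim for the centered variable. Its mean is negligible by Lemma 9, because (1) gives $e^{h(v)}\le\sqrt n$. ∎

### A.4 Agglomeration

**Lemma 11.** *Partition the leaves into at least two clades, and let $h_{\min}$ be the least value of $h(v\wedge v')$ over pairs of distinct clades. Then $h(v)\ge h_{\min}-g$ for every clade $v$ in the partition.*

*Suppose that, for a fixed $c>0$, every pair has score*
$$e^{-c\,h(v\wedge v')}+o(e^{-c\,h_{\min}}).$$
*Then, for large $n$, every best-scoring pair is a pair of siblings.*

*Proof.* The parent of a clade $v$ in the partition equals $v\wedge v''$ for some other clade $v''$ in the partition. Its height is thus at least $h_{\min}$, which gives the first claim.

If $v$ and $v'$ are not siblings, one of their parents lies strictly below $v\wedge v'$. Hence $h(v\wedge v')\ge h_{\min}+f$, and the pair scores at most $(e^{-cf}+o(1))e^{-ch_{\min}}$. Some pair scores $(1+o(1))e^{-ch_{\min}}$. ∎

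**Proof of Theorem 1.** Let $v$ and $v'$ be internal vertices with disjoint clades and $h(v\wedge v')\ge h_0-1$. For terminal vertices $u$ of $T_v$ and $u'$ of $T_{v'}$,
$$d(u,u')=2h(v\wedge v')-h(u)-h(u').$$
In particular, $w^4e^{-\gamma d(u,u')}=O(\ell^{24-26})$. Summing Lemma 9 with weights $\omega_{vu}\omega_{v'u'}$ gives, on $\mathcal G_j$,
$$\mathbb E_j[\tilde F_{v,j}\tilde F_{v',j}]=B_vB_{v'}e^{-d(v,v')}+o(1).$$

The variables $\tilde F_{v,j}\tilde F_{v',j}\mathbf 1_{\mathcal G_j}$ are $\mathcal F_{j+1}$-measurable. Truncate them at $Cw^4\ell^2$. By Lemma 10, w.o.p. the truncation changes none of them, and it changes their conditional means by $o(1)$. By Azuma's inequality, w.o.p. the average of the truncated variables differs from the average of their conditional means by at most
$$Cw^4\ell^2\sqrt{\ell/K}=O(\ell^{-1/2}).$$
Therefore, w.o.p. and simultaneously for all such pairs,
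$$\frac1{2KL}\sum_{j=1}^KF_{v,j}F_{v',j}=B_vB_{v'}e^{-2h(v\wedge v')}+o\big(e^{-h(v)-h(v')}\big). \tag{8}$$

Lemma 7(a), with $i=0$ and $k=k_1$, gives w.o.p. for all pairs of leaves
$$\Gamma_{k_1}^{ab}(0,0)=e^{-2(1+\gamma)h(a\wedge b)}+o\big(e^{-2(1+\gamma)h_0}\big). \tag{9}$$
Hence $\hat h(u)=h(u)+o(1)$ for all base vertices. The function $e^t\beta(t)$ is positive and continuous on $[f,g]$. So the $B_v$ are bounded above and below by positive constants, and $\hat B_v=(1+o(1))B_v$.

Statements (8) and (9) concern only the true clades of $\tau$, so they do not depend on the choices made by the algorithm. Assume that both hold. We show by induction that every merge joins siblings.

In the first stage, a merge occurs only if the best score reaches the threshold. By (9), this implies $h_{\min}\le h_0+o(1)$. Lemma 11 then applies with $c=2(1+\gamma)$.

If at least two clades remain when the first stage ends, (9) gives $h_{\min}\ge h_0-o(1)$. This bound persists under further merges. By Lemma 11, all current clades have height at least $h_{\min}-g>0$, so none is a leaf. By (8), the second-stage score of each pair is
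$$e^{-2h(v\wedge v')}+o(e^{-2h_{\min}}).$$
Lemma 11 applies with $c=2$. The algorithm therefore returns the topology of $\tau$. ∎

## Appendix B. Proofs for the Lower Bounds

Throughout this appendix $p=e^{-g}$ and $n=2^{D+2}$.

### B.1 The effect of one residue

We first bound the influence of a single ancestral residue, uniformly over all the others. The deletions on each terminal branch act as noise that hides it. The resulting second-moment recursion is in the spirit of robust reconstruction [16].

**Lemma 12.** *For every $g>g_*$ there are $\rho_0,c>0$ with the following property. Suppose that $\rho=\rho(\theta,g)\le\rho_0$, $n$ is large and $\eta\ge(\log n)^2$. Run the PIP on a complete binary tree with $D$ levels and branch lengths $g$, starting from any finite configuration at the root. Then adding one residue at the root changes the law of the leaf strings by at most $n^{-c}$ in total variation.*

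*Proof.* Let $r$ be the position of the extra residue. By reflection we may assume that $r\le\eta/2$.

*Candidates.* The residues that are inserted on a terminal branch and reach its leaf form a Poisson process of density $1-p$. Generate them from a Poisson process of density $(1-p)/p$ by retaining each point with probability $p$. The *candidates* for a leaf are the points of this larger process, together with the residues at its parent other than the extra one.

Condition on the positions of all candidates and on the letters that the inherited candidates have at the parents. Independently for each leaf and each candidate, the candidate is retained with probability $p$. If retained, it receives a letter whose law has density in $[1-\rho,1+\rho]$ with respect to $\pi$. The fate of the extra residue is independent of all this. Given its letter at the parent of a leaf that it reaches, its letter at that leaf obeys the same density bound.

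*One leaf.* List the candidates to the right of $r$ in order. Continue the list with infinitely many dummy candidates, which are retained with probability $p$ and have letters drawn from $\pi$. Fix an integer $R\ge1$. We form a *record* in one of two ways.

- If the extra residue is absent from the leaf, scan the list up to the $R$th candidate that is not retained. Let $W$ be the word of retained letters scanned.
- If it is present, scan up to the $(R+1)$st candidate that is not retained. Let $W$ be the letter of the extra residue, followed by the retained letters scanned.

In both cases exactly $|W|+R$ candidates are scanned. The record consists of $W$ and the outcomes of all unscanned candidates, including those to the left of $r$. Given $|W|$, these outcomes are independent of $W$ and have the same law in both cases. Unless the scan reaches a dummy, the leaf string is the same function of the record in both cases.

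In the first case $M=|W|$ has the negative binomial law
$$q(m)=\binom{m+R-1}{m}(1-p)^Rp^m,$$
with mean $\bar m=Rp/(1-p)$. In the second case its law is
$$\binom{m+R-1}{m-1}(1-p)^{R+1}p^{m-1}=q(m)\,\frac m{\bar m}.$$
In either case, given $M=m$, the word has density between $(1-\rho)^m$ and $(1+\rho)^m$ with respect to $\pi^{\otimes m}$.

Put $z=(1+\rho)/(1-\rho)$. Whatever the letter of the extra residue at the parent, the likelihood ratio of the second record to the first is at most $(M/\bar m)z^M$. As $\rho\to0$, dominated convergence gives
$$\sum_mq(m)(m/\bar m)^2z^{2m}\longrightarrow1+\frac1{Rp}.$$
Since $2p^2<1$, we can choose $\zeta>0$ with $2p^2+\zeta<1$. Choose $R$, and then $\rho_0$, so that this sum is at most $1+\zeta$.

*All leaves.* Let $P$ and $P^+$ be the conditional laws of all the records, without and with the extra residue at the root. Then $P$ is a product measure. The law $P^+$ is a mixture of product measures, indexed by the fate of the extra residue. Let $U$ and $U'$ be the sets of leaves reached in two independent copies of that fate. Expanding the square gives
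$$\mathbb E_P\Big(\frac{dP^+}{dP}\Big)^2\le\mathbb E(1+\zeta)^{|U\cap U'|}.$$

The set $U\cap U'$ is obtained by percolation with parameter $p^2$. Write $1+y_s$ for the right side on a tree with $s$ levels. Then $y_0=\zeta$, and by induction $y_s\le\zeta$ and
$$y_{s+1}=(1+p^2y_s)^2-1\le(2p^2+\zeta)y_s .$$
By Cauchy–Schwarz, $P$ and $P^+$ are within $(2p^2+\zeta)^{D/2}$ in total variation. This bound does not depend on the candidates.

Finally, remove the conditioning. A scan reaches a dummy only if at most $R$ of the inserted candidates to the right of $r$ fail to be retained. The number that fail is Poisson with mean at least $\eta(1-p)^2/(2p)$. Since $\eta\ge(\log n)^2$, the probability that any scan reaches a dummy is smaller than every power of $1/n$. The lemma follows. ∎

**Proof of Theorem 2.** Condition on the configurations at $v_1,\dots,v_4$. The four subtrees then evolve independently. Remove the residues at their roots one at a time, applying Lemma 12 at each step. The expected number of removals is $4\eta$.

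Under either tree, the law of the strings is therefore within $4\eta n^{-c}$ of the law obtained from four empty roots. That law is the same for $\tau_n$ and $\tau_n'$. Decreasing $c$ absorbs the resulting factor of eight. ∎

### B.2 The effect of the letters

For an alignment column and a vertex $v$, let $f_v(\sigma)$ be the probability of the letters observed below $v$, given the letter $\sigma$ at $v$, with gaps treated as missing. For a positive function $\phi$, put $\operatorname{osc}\phi=\log(\max\phi/\min\phi)$.

**Lemma 13.** *If $\rho=\rho(\theta,g)\le1/24$, then $\operatorname{osc}f_{v_i}\le4/n$ for every column and for $i=1,\dots,4$.*

*Proof.* We use the inequality $\log\frac{1+x}{1-x}\le3x$ for $0\le x\le1/2$. A terminal branch contributes a factor of oscillation at most $3\rho$. Hence $\operatorname{osc}f_v\le6\rho\le1/2$ one level above the leaves.

Suppose that $\operatorname{osc}\phi\le\delta\le1$, and let $\bar\phi$ be the mean of $\phi$ under $\pi$. Then
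$$|(e^{g\theta}\phi)(\sigma)-\bar\phi|=\Big|\sum_{\sigma'}\big((e^{g\theta})_{\sigma\sigma'}-\pi_{\sigma'}\big)\big(\phi(\sigma')-\bar\phi\big)\Big|\le\rho(e^\delta-1)\bar\phi\le2\rho\delta\bar\phi .$$
So $\operatorname{osc}(e^{g\theta}\phi)\le6\rho\delta$. The function at the parent is a product of two such factors, and its oscillation is at most $12\rho\delta\le\delta/2$. After $D$ levels the oscillation is at most $2^{-D}=4/n$. ∎

**Proof of Theorem 5(b).** Under either tree, the substitution likelihood of a column is a weighted average of $\prod_{i=1}^4f_{v_i}(\sigma_i)$. By Lemma 13, the two log-likelihoods of a column differ by at most $16/n$.

They are equal if the column has letters in only one of the four subtrees, because each $\sigma_i$ has law $\pi$. Any other column comes from a residue present at some $v_i$. The expected number of such columns is at most $4\eta$. ∎

**Proof of Proposition 4.** Condition on the geometry, and consider a residue present at the new leaf. The joint probability of the letter $\sigma$ there and of its letters at the old leaves is $\pi_\sigma$ times a weighted average of $\prod_if_{v_i}(\sigma_i)$. By Lemma 13, the conditional law of $\sigma$ is within $O(1/n)$ of $\pi$.

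At a total variation cost of $O(\eta/n)$, we may therefore replace the letters at the new leaf by independent draws from $\pi$. It remains to couple the old strings together with the length of the new string.

Use the same process on $\tau_n$ for both attachments. The new length is the sum of an inherited count and an independent Poisson variable of mean $(1-p)\eta$. Each of the two inherited counts is Poisson with mean $p\eta$. By Chebyshev's inequality, they differ by at most $4\sqrt\eta$ with probability at least $3/4$.

By the local central limit theorem, a Poisson law of mean $(1-p)\eta$ and any shift of it by an integer of size at most $4\sqrt\eta$ have overlap bounded below by a positive constant. The two lengths can thus be made equal with probability bounded away from zero. ∎

## Appendix C. Proof for a Known Alignment

**Proof of Proposition 3.** Put $p=e^{-g}$.

(a) Let $q_v$ be the probability that a residue at $v$ reaches a leaf. Since $p>1/2$, induction from the leaves gives
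$$q_v\ge q_0:=(2p-1)/p^2>0,$$
where $q_0$ is the positive fixed point of $q\mapsto1-(1-pq)^2$. Put $Q_v=q_ve^{h(v)}$, which equals one at the leaves.

For disjoint clades $v$ and $v'$, the number of columns with letters in both is Poisson with mean $\eta\,y(v,v')$, where
$$y(v,v')=Q_vQ_{v'}e^{-2h(v\wedge v')}\le1 .$$
Divide this number by the length of one leaf string. W.o.p. the result $\hat y(v,v')$ is within $O(\ell^{-3/2})$ of $y(v,v')$ for all pairs.

Suppose that $v$ and $v'$ are siblings with parent $x$. A residue at $x$ reaches a leaf of $v$ with probability $z=Q_ve^{-h(x)}$, and independently reaches a leaf of $v'$ with probability $z'=Q_{v'}e^{-h(x)}$. Both probabilities lie in $[pq_0,1]$. Since $q_x=z+z'-zz'$ and $y(v,v')=zz'$,
$$Q_x=Q_v+Q_{v'}-\sqrt{Q_vQ_{v'}\,y(v,v')}. \tag{10}$$
Define $\hat Q$ by this recursion, with $\hat y$ in place of $y$.

For fixed $y$, the right side of (10) is homogeneous of degree one in $(Q_v,Q_{v'})$. Its partial derivatives at the true values are $1-z'/2$ and $1-z/2$, so it is increasing in both arguments on a fixed multiplicative neighborhood of those values.

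Consequently, if $\hat Q_v$ and $\hat Q_{v'}$ are correct to within factors $e^{\pm\delta}$, with $\delta$ small, then $\hat Q_x$ is correct to within $e^{\pm(\delta+C\ell^{-3/2})}$. By (1), every lineage has $O(\ell)$ branches. Thus $\hat Q_v=(1+o(1))Q_v$ for all $v$.

Now agglomerate from the leaves with the score $\hat y(v,v')/(\hat Q_v\hat Q_{v'})$. For true clades this equals
$$(1+o(1))e^{-2h(v\wedge v')}+o\big(e^{-h(v)-h(v')}\big).$$
By both parts of Lemma 11, every merge joins siblings.

(b) A residue at $v_i$ reaches a leaf with probability at most $(2p)^D$. Except with probability $4\eta(2p)^D$, the alignment therefore consists only of residues inserted below $v_1,\dots,v_4$. These residues have the same law under $\tau_n$ and $\tau_n'$. The triangle inequality gives the bound. ∎
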